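# Admissible and minimax double shrinkage in $k$-sample problems under the nested hierarchical prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the joint estimation of $k$ normal mean vectors of dimension $p$ that are thought to be close to one another. The scale is unknown and the quadratic loss has arbitrary weights. For a family of nested hierarchical priors, we obtain necessary and sufficient conditions for the Bayes estimator to be minimax. For subfamilies, we obtain such conditions for admissibility and for improvement on the Bayes estimator with a flat prior on the common mean. One explicit estimator has all three properties whenever $p(k-1)\ge3$, for any number of error degrees of freedom. Under the invariant loss it also dominates Lindley's version of the James–Stein estimator. If $p(k-1)\le 2$, no minimax estimator gains uniformly when the means are equal.

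## 1. Introduction

Let $k\ge2$ and $p,n\ge1$. We observe independent variables

$$X_i\sim\mathcal N_p(\mu_i,\sigma^2V_i)\quad(i=1,\dots,k),\qquad S/\sigma^2\sim\chi^2_n, \tag{1}$$

and estimate $\mu=(\mu_1,\dots,\mu_k)$ under the loss

$$\frac1{\sigma^2}\sum_{i=1}^k(\hat\mu_i-\mu_i)^\top Q_i(\hat\mu_i-\mu_i). \tag{2}$$

The positive definite matrices $V_i,Q_i$ are known, and $\eta=1/\sigma^2$ is unknown. The one-way layout ($p=1$) and a system of $k$ regressions with a common error variance both have this form. The estimator $(X_1,\dots,X_k)$ is minimax with constant risk $R_0=\sum_i\operatorname{tr}(V_iQ_i)$.

When $\mathcal H_0:\mu_1=\dots=\mu_k$ is nearly true, one would like to shrink each $X_i$ toward a pooled mean, and the pooled mean toward zero. The second step appears in Perron [16]. A nested prior produces both steps: the $\mu_i$ are normal around a common mean $\nu$, and $\nu$ is normal around zero. Its two shrinkage factors are necessarily ordered, $\xi<\lambda$.

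Imai, Kubokawa and Ghosh [7] found minimaxity hard to prove under this ordering, and replaced the nested prior by one with independent $\xi$ and $\lambda$. Their main result (Theorem 5 there) treats the resulting estimator HB2 when $Q_i=V_i^{-1}$. It gives sufficient conditions for minimaxity when $p\ge3$. It gives admissibility when $p\ge5$, $n>2(3p-4)/(p-4)$ and the prior is truncated to $\eta\ge L>0$. Their estimator HB1 uses a flat prior on $\nu$, and they did not obtain a Bayes estimator that provably dominates it.

For known variance, Berger and Strawderman [2] classified hierarchical priors by admissibility, and Kubokawa and Strawderman [11] found admissible minimax hierarchical Bayes estimators. Brown and Zhao [4] improved block-wise shrinkage by adding overall shrinkage, and conjectured that a prior could do the same. Matsuda, Komaki and Strawderman [15] proved an asymptotic form of that conjecture. Our prior follows their idea of superimposing overall shrinkage. For unknown variance, Maruyama and Strawderman [13, 14] proved admissibility of generalized Bayes minimax estimators under spherically symmetric priors, which shrink toward a single point.

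Here we keep the nested prior and allow arbitrary $Q_i$. Our main result, Theorem 5, gives an admissible minimax estimator for all $p,k,n$ with $p(k-1)\ge3$. It needs no truncation, and it dominates the corresponding HB1 in finite samples. When $Q_i=V_i^{-1}$, it also dominates Lindley's estimator [12]. We know of no earlier explicit admissible estimator with this last property.

Section 2 derives the estimator and an unbiased estimator of its risk. Section 3 gives the conditions for minimaxity, improvement and admissibility. The proofs are in Section 4.

## 2. Double shrinkage under the nested prior

### 2.1. The hierarchical Bayes estimator

Multiplying the loss by a constant, we assume that the smallest eigenvalue among all the $V_iQ_i$ is $1$. Put

$$\Omega_i=V_iQ_iV_i,\qquad A=\Big(\sum_i\Omega_i^{-1}\Big)^{-1},\qquad\hat\nu=A\sum_i\Omega_i^{-1}X_i,$$

$$F=\frac1S\sum_i(X_i-\hat\nu)^\top\Omega_i^{-1}(X_i-\hat\nu),\qquad G=\frac1S\,\hat\nu^\top A^{-1}\hat\nu .$$

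We write $F_1=F$, $F_2=F+G$, $p_1=p(k-1)$ and $p_2=pk$.

The nested prior of [7], whose covariance structure comes from Berger [1], is

$$\mu_i\mid\nu\ \overset{\rm ind}{\sim}\ \mathcal N_p\big(\nu,(\Omega_i/\lambda-V_i)/\eta\big),\qquad \nu\sim\mathcal N_p\big(0,(1/\xi-1/\lambda)A/\eta\big), \tag{3}$$

where $0<\xi<\lambda<1$. With $\rho=\xi/\lambda$ and $L\ge0$, we take the second-stage density

$$\pi(\lambda,\rho,\eta)=\lambda^{a-1}\rho^{b-1}(1-\rho)^{\alpha_1-1}\eta^{-c},\qquad 0<\lambda,\rho<1,\quad\eta>L. \tag{4}$$

The constants

$$\alpha_0=n/2+1-a-c,\qquad\alpha_1=p_1/2+a-b,\qquad\alpha_2=p/2+b \tag{5}$$

are assumed positive throughout, and $N=\alpha_0+\alpha_1+\alpha_2$.

Set $\eta_0=\eta$, $\eta_1=(\lambda-\xi)\eta$ and $\eta_2=\xi\eta$. The likelihood of the hyperparameters is proportional to $\lambda^{p_1/2}\xi^{p/2}\eta^{(n+pk)/2}\exp\{-\eta S(1+\lambda F+\xi G)/2\}$. Hence $(\eta_0,\eta_1,\eta_2)$ has a proper posterior, with density proportional to

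$$\eta_0^{\alpha_0-1}\eta_1^{\alpha_1-1}\eta_2^{\alpha_2-1}\exp\{-S(\eta_0+\eta_1F_1+\eta_2F_2)/2\},\qquad\eta_0>\max(\eta_1+\eta_2,L). \tag{6}$$

This product form is the reason for the factor $(1-\rho)^{\alpha_1-1}$ in (4).

Under the loss (2), the generalized Bayes estimator is $E(\eta\mu_i\mid X,S)/E(\eta\mid X,S)$. It equals

$$\hat\mu_i^{HB3}=X_i-Q_i^{-1}V_i^{-1}\{(w_1+w_2)(X_i-\hat\nu)+w_2\hat\nu\},\qquad w_j=\frac{E(\eta_j\mid X,S)}{E(\eta_0\mid X,S)}. \tag{7}$$

When $L=0$, we have $w_j=\int t_jf\big/\int f$, with integrals over $\{t_1,t_2>0,\ t_1+t_2<1\}$ and

$$f(t_1,t_2)=t_1^{\alpha_1-1}t_2^{\alpha_2-1}(1+t_1F_1+t_2F_2)^{-N-1}. \tag{8}$$

The corresponding estimator with a flat prior on $\nu$ is

$$\hat\mu_i^{HB1}=X_i-\bar w\,Q_i^{-1}V_i^{-1}(X_i-\hat\nu),\qquad \bar w=\frac{\int_0^1t^{\alpha_1}(1+tF)^{-\alpha_0-\alpha_1-1}dt}{\int_0^1t^{\alpha_1-1}(1+tF)^{-\alpha_0-\alpha_1-1}dt}. \tag{9}$$

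This is HB1 of [7] with the constants $(a,c)$ there equal to $(a-b,\ b+c-1)$. The posterior means in [7] are not weighted by $\eta$, which shifts $c$ by one.

### 2.2. Unbiased estimation of the risk

Let $\phi_j=F_jw_j$. The letter $C$ denotes finite positive constants that depend only on the model and on $a,b,c,L$.

**Theorem 1.** *We have $\phi_j<\alpha_j/\alpha_0$ for $j=1,2$, and $\alpha_2w_1\ge\alpha_1w_2$. The risk of $\hat\mu^{HB3}$ is $R_0+E(\Delta)$, where*

$$\Delta=w_1\{(n+2)\phi_1-2(p_1-2)\}+w_2\{(n+2)(2\phi_1+\phi_2)-2(p_2-2)\}-4T \tag{10}$$

*and $T$ is a statistic with $0\le T\le C\min\{1+S,\ F^{-1}\sum_{j=1}^2(\alpha_j-\alpha_0\phi_j)\}$.*

*If $L=0$, put $e_j=(\alpha_j-\alpha_0\phi_j)/(1+F_j)$. Then $e_2(1-w_2)\ge e_1w_2$ and*

$$T=(1-w_1-w_2)\{e_1(1+\phi_1)+e_2\phi_1\}+(1+\phi_1+\phi_2)\{e_2(1-w_2)-e_1w_2\}. \tag{11}$$

## 3. Admissible and minimax estimation

### 3.1. Exact conditions for minimaxity and improvement

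Define

$$\kappa_1=(n+2)\frac{\alpha_1}{\alpha_0}-2(p_1-2),\qquad\kappa_2=(n+2)\frac{2\alpha_1+\alpha_2}{\alpha_0}-2(p_2-2).$$

**Theorem 2.** *For every $L\ge0$, the estimator $\hat\mu^{HB3}$ is minimax if and only if*

$$\kappa_1\le0\qquad\text{and}\qquad\alpha_1\kappa_1+\alpha_2\kappa_2\le0. \tag{12}$$

Since $\kappa_2$ involves $pk-2$ rather than $p-2$, the pooled mean can be shrunk even when $p$ is $1$ or $2$. The sign of $\kappa_2$ decides whether this extra shrinkage is a uniform improvement.

**Theorem 3.** *Let $L=0$, $1\le\alpha_0\le n/2+1$ and $\alpha_1\ge p_1/2-1$. Then $\hat\mu^{HB3}$ dominates $\hat\mu^{HB1}$ if and only if $\kappa_2\le0$. In that case its risk is strictly smaller at every parameter value.*

### 3.2. Admissible hierarchical Bayes estimators

The next theorem concerns the invariant prior $d\eta/\eta$ on the scale. Admissibility is always meant among all estimators.

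**Theorem 4.** *Let $p(k-1)\ge3$, $L=0$, $c=1$ and $b\ge0$. Then $\hat\mu^{HB3}$ is admissible if and only if $a\ge-1$.*

Let $\hat\mu^*$ be the estimator (7) with $(a,b,c,L)=(-1,0,1,0)$. Its weights are computed from

$$f(t_1,t_2)=t_1^{p(k-1)/2-2}\,t_2^{p/2-1}\,\{1+t_1F+t_2(F+G)\}^{-(n+pk)/2-1}.$$

**Theorem 5.** *Let $n\ge1$, and let the positive definite matrices $V_i,Q_i$ be arbitrary. If $p(k-1)\ge3$, then:*

*(a) $\hat\mu^*$ is admissible and minimax, and the supremum of its risk over $\mathcal H_0$ is less than $R_0$.*

*(b) Its risk is everywhere strictly smaller than that of $\hat\mu^{HB1}$ with $\alpha_0=n/2+1$ and $\alpha_1=p_1/2-1$.*

*(c) If $Q_i=V_i^{-1}$ for all $i$, its risk is everywhere strictly smaller than that of Lindley's estimator*

$$\hat\mu_i^{LJS}=X_i-\frac{p(k-1)-2}{(n+2)F}(X_i-\hat\nu).$$

*If $p(k-1)\le2$, the supremum over $\mathcal H_0$ of the risk of every minimax estimator equals $R_0$. Thus no estimator has property (a).*

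**Remark 1.** The prior is proper when $a,b,L>0$ and $c>1$. Suppose that $p_1\ge3$ and $n(pk-4)>2pk$. Take $b=p_1/2$, $L>0$ and $a=c-1>0$ small. Then $\kappa_1,\kappa_2<0$, so (7) is proper Bayes and minimax. Hence, also for proper priors, the requirement $p\ge5$ of [7] becomes $pk\ge5$, with a weaker condition on $n$.

**Remark 2.** For $\alpha_1=1$, the prior on $(\lambda,\xi)$ is the power density used in [7], restricted to $\xi<\lambda$. If $p_1\ge4$, the choice $(a,b,c,L)=(-1,\ p_1/2-2,\ 1,\ 0)$ is of this type. It has $\kappa_1=6-2p_1<0$ and $\kappa_2=4-p_2<0$, so it too gives an admissible minimax estimator.

**Remark 3.** We do not decide admissibility for the improper priors outside Theorem 4. Nor do we decide whether the different estimator HB2 of [7] dominates HB1.

## 4. Proofs

Stack the $X_i$ and the $\mu_i$ into vectors $X,\mu\in\mathbb R^{pk}$. Let $\Sigma$ and $\Omega$ be block diagonal with blocks $V_i$ and $\Omega_i$, and let $J=(I_p,\dots,I_p)^\top$. Put

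$$Y=\Omega^{-1/2}X,\quad\theta=\Omega^{-1/2}\mu,\quad D=\Omega^{-1/2}\Sigma\,\Omega^{-1/2},\quad P=I-\Omega^{-1/2}JAJ^\top\Omega^{-1/2}.$$

Then $Y\sim\mathcal N_{pk}(\theta,D/\eta)$, and $P$ is an orthogonal projection of rank $p_1$. The hypothesis $\mathcal H_0$ reads $P\theta=0$, and $F_1=|PY|^2/S$, $F_2=|Y|^2/S$.

Any estimator can be written as $X-\Sigma\,\Omega^{-1/2}g(Y,S)$. If its risk $R$ is finite, then

$$R-R_0=\eta E\{|g|^2-2(Y-\theta)^\top D^{-1}g\}. \tag{13}$$

The estimator (7) corresponds to $g=w_1PY+w_2Y$.

We use Stein's identity [18], $\eta E\{(Y-\theta)^\top D^{-1}g\}=E(\operatorname{div}g)$, and the chi-square identity [5], $\eta E\{Sh(S)\}=E\{nh(S)+2Sh'(S)\}$. They hold for weakly differentiable functions when the terms are integrable, and they turn (13) into

$$R-R_0=E\{(n-2)|g|^2/S+4g^\top\partial_Sg-2\operatorname{div}g\}. \tag{14}$$

We also use the covariance inequality: two nondecreasing functions of one random variable have nonnegative covariance. In particular, reweighting a density on the line by a nondecreasing function cannot lower its mean, and reweighting by a nonincreasing function cannot raise it.

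### 4.1. Proof of Theorem 1

*Moment identities.* Put $x_j=S\eta_j/2$ and $\ell=LS/2$. Let $\langle\cdot\rangle$ denote integration against

$$x_0^{\alpha_0-1}x_1^{\alpha_1-1}x_2^{\alpha_2-1}e^{-x_0-F_1x_1-F_2x_2}$$

over $x_1,x_2>0$, $x_0>\max(x_1+x_2,\ell)$, normalized so that $\langle x_0\rangle=1$. Then $w_j=\langle x_j\rangle$ for $j=1,2$.

Let $[\cdot]$ and $[\cdot]'$ be the integrals of the same normalized weight, with respect to $dx_1dx_2$, over the faces $x_0=x_1+x_2>\ell$ and $x_0=\ell>x_1+x_2$. For $i,j\in\{0,1,2\}$ write

$$m_{ij}=\langle x_ix_j\rangle,\qquad e_j=[x_0x_j],\qquad e_j'=[x_0x_j]'.$$

Thus $e_j>0$ and $e_0=e_1+e_2$. Also $e_1'+e_2'\le e_0'$, and all $e_j'$ vanish if $L=0$. Integration by parts in $x_i$ $(i=1,2)$ and in $x_0$ gives

$$F_im_{ij}=(\alpha_i+\delta_{ij})\langle x_j\rangle-[x_ix_j],\qquad m_{0j}=(\alpha_0+\delta_{0j})\langle x_j\rangle+e_j+e_j'. \tag{15}$$

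Comparing the two expressions for $m_{0j}$, we get

$$\alpha_j=\alpha_0\phi_j+(1+F_j)e_j+F_je_j'\qquad(j=1,2). \tag{16}$$

This proves $\phi_j<\alpha_j/\alpha_0$, and shows that $e_j$ has the stated value when $L=0$. Comparing the two expressions for $m_{12}$ gives $\alpha_2w_1-\alpha_1w_2=Gm_{12}\ge0$.

*The risk formula.* Let $u_1=PY/\sqrt S$, $u_2=Y/\sqrt S$ and $u=x_1u_1+x_2u_2-x_0g/\sqrt S$. Note that $u_1^\top u_2=F_1$ and

$$\Gamma:=|g|^2/S=w_1\phi_1+w_2(2\phi_1+\phi_2)\le C.$$

Differentiating the ratio of integrals that defines $g$ yields

$$\operatorname{div}g=p_1w_1+p_2w_2-2\langle u^\top(x_1u_1+x_2u_2)\rangle,\qquad\partial_Sg=-\langle x_0u\rangle/\sqrt S. \tag{17}$$

Let $E^*(\cdot)=\langle x_0\,\cdot\rangle$, which is an expectation. Under $E^*$ and given $(\lambda,\xi)$, the variable $x_0$ is gamma with shape $N+1>1$ and rate at least $1$, conditioned to exceed $\ell$. Such a gamma law has increasing hazard rate, so $m_{00}=E^*(x_0)\le\ell+N+1$. Moreover, $F_jm_{jj}\le\alpha_j+1$ by (15). Hence $\nabla_Yg$ and $\sqrt S\,\partial_Sg$ are bounded by $C(1+S)$, and (14) applies. Its integrand is

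$$\Delta=(n-2)\Gamma+4\langle|u|^2\rangle-2p_1w_1-2p_2w_2.$$

Expanding the square and using (15),

$$\begin{aligned}\langle|u|^2\rangle&=F_1m_{11}+2F_1m_{12}+F_2m_{22}-2m_{01}F_1(w_1+w_2)-2m_{02}(\phi_1+\phi_2)+m_{00}\Gamma\\&=\alpha_1(w_1+2w_2)+\alpha_2w_2+w_1+w_2-e_0+(1-\alpha_0+e_0+e_0')\Gamma\\&\qquad-2(e_1+e_1')F_1(w_1+w_2)-2(e_2+e_2')(\phi_1+\phi_2).\end{aligned}$$

Substituting (16) for $\alpha_1$ and $\alpha_2$ gives $\langle|u|^2\rangle=\Gamma+w_1+w_2-T_1-T_2$, where

$$\begin{aligned}T_1&=e_1(1-w_1-2w_2+\phi_1-\Gamma)+e_2(1-w_2+2\phi_1+\phi_2-\Gamma),\\T_2&=\phi_1\{e_1'+e_2'-e_0'(w_1+w_2)\}+(\phi_1+\phi_2)(e_2'-e_0'w_2).\end{aligned}$$

This is (10) with $T=T_1+T_2$. Comparing coefficients of $e_1$ and $e_2$ shows that $T_1$ equals the right side of (11). Since $T\le C(e_1+e_2+e_1'+e_2')$, the two upper bounds on $T$ follow from $e_0+e_0'\le m_{00}$ and from (16).

*The sign of $T$.* Under $E^*$, the density of $(x_0,t_1,\xi)$, with $t_1=\lambda-\xi$, is proportional to

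$$x_0^Nt_1^{\alpha_1-1}\xi^{\alpha_2-1}\exp\{-x_0(1+\lambda F+\xi G)\}.$$

We have $E^*(\lambda)=w_1+w_2<1$ and $E^*(\xi)=w_2$. Given $(x_0,\xi)$, the variable $t=t_1/(1-\xi)$ has density proportional to $t^{\alpha_1-1}e^{-zt}$ on $(0,1)$, where $z=(1-\xi)x_0F$. Both factors on the right of

$$E^*(1-\lambda\mid x_0,\xi)=(1-\xi)\,E^*(1-t\mid x_0,\xi)$$

are positive and nonincreasing in $\xi$. So $E^*(\lambda\mid x_0,\xi)$ is nondecreasing in $\xi$. This has two consequences.

First, $\operatorname{Cov}^*(\lambda,\xi\mid x_0)\ge0$. Therefore

$$\frac{d}{dx_0}E^*(\lambda\mid x_0)=-\operatorname{Cov}^*(\lambda,\ \lambda F+\xi G\mid x_0)\le0,$$

and likewise $E^*(\xi\mid x_0)$ is nonincreasing. If $L>0$, the values of these conditional means at $x_0=\ell$ are $(e_1'+e_2')/e_0'$ and $e_2'/e_0'$. They are at least $w_1+w_2$ and $w_2$, respectively, so $T_2\ge0$.

Second, the $x_0$-derivative of the log density of $(x_0,\xi)$ is $N/x_0-1-FE^*(\lambda\mid x_0,\xi)-G\xi$, which is nonincreasing in $\xi$. Thus $x_0$ given $\xi$ is stochastically nonincreasing in $\xi$. The conditional density of $t_1$ at its upper endpoint $1-\xi$ is

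$$q(x_0,\xi)=\Big\{(1-\xi)\int_0^1t^{\alpha_1-1}e^{z(1-t)}dt\Big\}^{-1}.$$

It is nondecreasing in $\xi$ and nonincreasing in $x_0$, so $E^*(q\mid\xi)$ is nondecreasing. On the face $x_0=x_1+x_2$ we have $dx_1dx_2=x_0\,dx_0\,d\xi$, whence $e_0=E^*(q)$ and $e_2=E^*(\xi q)$. The covariance inequality gives $e_2\ge e_0w_2$, that is, $e_2(1-w_2)\ge e_1w_2$. Hence $T_1\ge0$. $\square$

The same calculation, with $L=0$ and the variable $x_2$ deleted, shows that the risk of $\hat\mu^{HB1}$ is $R_0+E\{\Psi(\bar w)\}$. Here

$$\Psi(w)=(n+2)w^2F-2(p_1-2)w-4e(w)(1-w)(1+wF),\qquad e(w)=\frac{\alpha_1-\alpha_0wF}{1+F}, \tag{18}$$

and $e(\bar w)>0$.

### 4.2. Proof of Theorem 2

Assume (12). By Theorem 1,

$$\Delta<\kappa_1w_1+\kappa_2w_2\le(\alpha_1\kappa_1+\alpha_2\kappa_2)\,w_2/\alpha_2\le0,$$

so the estimator is minimax. The converse rests on the following limit.

**Lemma 1.** *Fix $\theta$ with $P\theta\ne0$. The risk $R$ of $\hat\mu^{HB3}$ satisfies*

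$$\lim_{\eta\to\infty}\eta(R-R_0)=\frac n{\alpha_0}\Big(\frac{\alpha_1\kappa_1}{|P\theta|^2}+\frac{\alpha_2\kappa_2}{|\theta|^2}\Big).$$

*For $\hat\mu^{HB1}$ the same holds without the second term.*

*Proof.* Write $Y=\theta+\eta^{-1/2}Z$ and $S=U/\eta$, where $Z\sim\mathcal N(0,D)$ and $U\sim\chi_n^2$. As $\eta\to\infty$, we have $F_j\to\infty$ and $\ell\to0$. In the variables $(x_0,F_1x_1,F_2x_2)$, the region of integration tends to the positive octant, so $\phi_j\to\alpha_j/\alpha_0$. Since $\eta/F_1=U/|PY|^2$ and $\eta/F_2=U/|Y|^2$, Theorem 1 gives $\eta T\to0$ and

$$\eta\Delta\to\frac U{\alpha_0}\Big(\frac{\alpha_1\kappa_1}{|P\theta|^2}+\frac{\alpha_2\kappa_2}{|\theta|^2}\Big).$$

Theorem 1 also gives $|\Delta|\le C\min(1/F,\,1+S)$. Let $\eta\ge1$. If $|Y-\theta|\le|P\theta|/2$, then $\eta|\Delta|\le CU/|P\theta|^2$. Otherwise $\eta\le4|Z|^2/|P\theta|^2$, and $\eta|\Delta|\le C|Z|^2(1+U)/|P\theta|^2$. Dominated convergence proves the claim. For HB1, apply the same argument to (18). $\square$

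The ratio $|P\theta|^2/|\theta|^2$ takes every value $s\in(0,1]$. Minimaxity therefore implies $\alpha_1\kappa_1+s\alpha_2\kappa_2\le0$ for all such $s$. Taking $s\to0$ and $s=1$ gives (12). $\square$

### 4.3. Proof of Theorem 3

Necessity of $\kappa_2\le0$ follows from Lemma 1. For sufficiency, put $\tilde w=w_1/(1-w_2)$, which is less than $1$.

**Lemma 2.** *If $L=0$ and $\alpha_0\ge1$, then $w_1\le\bar w\le\tilde w$.*

*Proof.* Let $\bar f(t)=t^{\alpha_1-1}(1+tF)^{-\alpha_0-\alpha_1-1}$, so that $\bar w$ is the mean under $\bar f$ on $(0,1)$. Substituting $t_2=z(1+t_1F)$ in (8) shows that $t_1$ has marginal weight

$$\bar f(t_1)\int_0^{(1-t_1)/(1+t_1F)}z^{\alpha_2-1}(1+zF_2)^{-N-1}dz.$$

The integral is decreasing in $t_1$, so $w_1\le\bar w$.

Next, $\tilde w$ is the mean of $t=t_1/(1-t_2)$ under the weight $(1-t_2)f$. Use

$$1+t_1F+t_2F_2=(1-t_2)(1+tF)+t_2(1+F_2)$$

and substitute $t_2/(1-t_2)=z(1+tF)$. The marginal weight of $t$ becomes

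$$\bar f(t)\int_0^\infty z^{\alpha_2-1}\{1+z(1+tF)\}^{\alpha_0-1}\{1+z(1+F_2)\}^{-N-1}dz.$$

The integral is nondecreasing in $t$ because $\alpha_0\ge1$. Hence $\bar w\le\tilde w$. $\square$

Since $e(w_1)=e_1$, formulas (10), (11) and (18), together with $e_2(1-w_2)\ge e_1w_2$, give

$$\Delta-\Psi(w_1)\le w_2\{(n+2)(2\phi_1+\phi_2)-2(p_2-2)\}+4e_1w_2(1+\phi_1)-4(1-w_1-w_2)e_2\phi_1.$$

By (16) and $2\alpha_0\le n+2$, the expression in braces is less than $\kappa_2-4e_1(1+F)$. Also $(1-w_1-w_2)e_2\ge(1-\tilde w)e_1w_2$. As $\phi_1=w_1F$, it follows that

$$\Delta-\Psi(w_1)<\kappa_2w_2-4Fe_1w_2(1-w_1\tilde w). \tag{19}$$

Differentiating (18),

$$\Psi'(w)=2(n+2-2\alpha_0)wF+2(2\alpha_1-p_1+2)+\frac{4\alpha_0F(1-w)(1+wF)}{1+F}-8F(1-w)e(w).$$

For $w\in[w_1,1]$, the first three terms are nonnegative and $e(w)\le e_1$. By Lemma 2 and the identity $\tilde w-w_1=w_2\tilde w$,

$$\Psi(w_1)-\Psi(\bar w)\le8Fe_1\int_{w_1}^{\tilde w}(1-w)\,dw=4Fe_1w_2\,\tilde w\,(2-w_1-\tilde w). \tag{20}$$

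Adding (19) and (20), we obtain

$$\Delta-\Psi(\bar w)<\kappa_2w_2-4Fe_1w_2(1-\tilde w)^2\le0.$$

Taking expectations completes the proof. $\square$

### 4.4. Proof of Theorem 4

**Inadmissibility for $a<-1$.** Let $\Phi=\phi_1+\phi_2=g^\top Y/S$. By (17) and (15),

$$S\,\partial_S\Phi=-(e_1F_1+e_2F_2-e_0\Phi)=-Fe_0(1-w_1-w_2)-G(e_2-e_0w_2)\le0.$$

This quantity is bounded, by (16). Replacing $g$ by $g+\epsilon SY/|Y|^2$ changes the integrand of (14) by

$$\frac\epsilon{F_2}\{(n+2)(2\Phi+\epsilon)-2(p_2-2)+4S\,\partial_S\Phi\}.$$

All terms are integrable because $p_2\ge3$. When $c=1$, the inequality $a<-1$ is equivalent to $(n+2)(\alpha_1+\alpha_2)/\alpha_0<p_2-2$. Since $\Phi<(\alpha_1+\alpha_2)/\alpha_0$, the change is negative everywhere for small $\epsilon>0$.

**Admissibility for $a\ge-1$.** We use a differential inequality of the kind found in Karlin [9] and Stein [17]. As in Brown and Hwang [3] and in [14], the prior is multiplied by a slowly varying function and an integration by parts is applied. Here that function depends only on

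$$z_1=\log(\eta_0^{\alpha_0}\eta_1^{\alpha_1}\eta_2^{\alpha_2}),\qquad z_2=\log\eta_2.$$

This choice produces a cancellation that is needed at the corner $(a,b)=(-1,0)$.

*Step 1: reduction.* Write $\zeta=(\lambda,\rho,\eta)$ and $\Lambda=\lambda P+\xi(I-P)$. Let $E_\zeta$ be expectation under (1) and (3) with $\zeta$ fixed. Under this law, $Y\sim\mathcal N(0,\Lambda^{-1}/\eta)$ and $E_\zeta(Y-\theta\mid Y,S)=D\Lambda Y$. The variables

$$U_0=\eta S,\qquad U_1=\lambda\eta|PY|^2,\qquad U_2=\xi\eta|(I-P)Y|^2$$

are independent chi-squares with $n$, $p_1$ and $p$ degrees of freedom.

By convexity of the loss, it suffices to consider nonrandomized competitors. Suppose that the estimator given by $g+h$ has risk nowhere larger than that given by $g$. Since $|g|^2\le CS$, both risks are bounded, so $B(\zeta)=E_\zeta(\eta|h|^2)$ is finite. Averaging (13) over the prior (3) gives

$$B(\zeta)\le2E_\zeta(h^\top v),\qquad v=\eta(\Lambda Y-g). \tag{21}$$

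We shall show that $h=0$ almost everywhere.

*Step 2: pointwise bounds.* Put $d_1=PY/|PY|^2$ and $d_2=Y/|Y|^2$, so that $g=S(\phi_1d_1+\phi_2d_2)$. Define

$$g_\infty=S(\alpha_1d_1+\alpha_2d_2)/\alpha_0,\qquad v_\infty=\eta(\Lambda Y-g_\infty),\qquad\gamma=\min(\alpha_0,1/8).$$

By (8), $\phi_j$ is the mean of $s_j$ under the weight $s_1^{\alpha_1-1}s_2^{\alpha_2-1}(1+s_1+s_2)^{-N-1}$ on a region that contains $\{s_1+s_2<F\}$. On the whole quadrant this mean is $\alpha_j/\alpha_0$, and the set $\{s_1+s_2\ge F\}$ contributes $O(F^{-\alpha_0})$ to its numerator. Hence

$$0<\alpha_j/\alpha_0-\phi_j\le C\min(1,F^{-\alpha_0})\le CF^{-\gamma}.$$

We also have $F=U_1/(\lambda U_0)$, $\ \eta|\Lambda Y|^2\le\lambda(U_1+U_2)$, and

$$|d_2|\le|d_1|=(\lambda\eta/U_1)^{1/2},\qquad|d_2|\le|PY|^{2\gamma-1}|(I-P)Y|^{-2\gamma}.$$

Let $Z=(1+U_0+U_1+U_2)^2(1+U_1^{-5/8})(1+U_2^{-1/8})$. The preceding bounds give

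$$\begin{gathered}|v|+|v_\infty|+|d_1|\le C(\lambda\eta)^{1/2}Z,\\ |v-v_\infty|\le C(\lambda\eta)^{1/2}\lambda^\gamma Z,\qquad|d_2|\le C(\lambda\eta)^{1/2}\rho^\gamma Z.\end{gathered} \tag{22}$$

Put $Z'=Z\exp(\sum_j|\log U_j|/16)$. The most negative powers of $U_0,U_1,U_2$ in $Z'^2$ are $-1/8$, $-11/8$ and $-3/8$. Since $p_1\ge3$, $E_\zeta(Z'^2)$ is a finite constant. By (21), (22) and the Cauchy–Schwarz inequality,

$$B(\zeta)\le C\lambda,\qquad E_\zeta(|h|\,|v|)\le C\lambda. \tag{23}$$

*Step 3: a posterior bound.* Let

$$r=1+|z_2|+|z_1-Nz_2|,\qquad H=e^{-\epsilon r},\qquad W=\lambda(\lambda^{2\gamma}+\rho^{2\gamma})(1-\rho)^{-\alpha_1/2}.$$

Let $E^\pi$ denote posterior expectation given $(Y,S)$. We claim that there is $\epsilon_0>0$ such that, for $0<\epsilon\le\epsilon_0$,

$$|E^\pi(Hv)|\le C\epsilon\,E^\pi\{H(\eta W)^{1/2}Z'\}. \tag{24}$$

In the coordinates $\log\eta_j$, the posterior density on $\{\lambda<1\}$ is proportional to

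$$K=\exp\{z_1-(\eta_0S+\eta_1|PY|^2+\eta_2|Y|^2)/2\}.$$

With $\partial_j=\partial/\partial\log\eta_j$, define the vector-valued operator

$$\mathcal D=\sum_{j=1}^2d_j\Big(\partial_j-\frac{\alpha_j}{\alpha_0}\partial_0\Big).$$

Direct calculation gives

$$\mathcal Dz_1=0,\qquad\mathcal Dz_2=d_2,\qquad\mathcal DK=-Kv_\infty/2,\qquad|\mathcal D\lambda|\le C\lambda|d_1|.$$

In particular, $|\mathcal DH|\le C\epsilon H|d_2|$ almost everywhere.

The function $(1-\lambda)_+HK$ is locally Lipschitz on $\mathbb R^3$, and it and its gradient are integrable. So the integral of $\mathcal D\{(1-\lambda)_+HK\}$ vanishes. This identity can be written as

$$E^\pi(Hv)=E^\pi(Hv^*)+2E^\pi\{(1-\lambda)\mathcal DH\},\qquad v^*=v-v_\infty+\lambda v_\infty-2\mathcal D\lambda. \tag{25}$$

By (22), the second expectation on the right satisfies the bound in (24), and $|v^*|\le C(\lambda\eta)^{1/2}\lambda^\gamma Z$.

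The definition of $g$ gives $E^\pi(v)=0$, so (25) with $\epsilon=0$ gives $E^\pi(v^*)=0$. Let $\hat r$ and $\hat H$ be the values of $r$ and $H$ when $(\eta_0,\eta_1,\eta_2)$ is replaced by $(S^{-1},|PY|^{-2},|(I-P)Y|^{-2})$. They depend only on the data, so

$$E^\pi(Hv^*)=E^\pi\{(H-\hat H)v^*\}.$$

The ratios of $\eta_0,\eta_1,\eta_2$ to their replacements are $U_0$, $(1-\rho)U_1$ and $U_2$. Hence, for a constant $C_0$,

$$|r-\hat r|\le C_0\Big\{\sum_j|\log U_j|+|\log(1-\rho)|\Big\}.$$

Choose $\epsilon_0$ with $C_0\epsilon_0\le\min(1/16,\alpha_1/4)$. For $\epsilon\le\epsilon_0$, convexity of the exponential gives

$$|H-\hat H|\le H\big(e^{\epsilon|r-\hat r|}-1\big)\le\frac\epsilon{\epsilon_0}He^{\epsilon_0|r-\hat r|}\le\frac\epsilon{\epsilon_0}H(1-\rho)^{-\alpha_1/4}\frac{Z'}Z.$$

Together with the bound on $v^*$, this proves (24).

*Step 4: growth of the prior.* For $\tau\ge1$, we claim that

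$$\int_{r\le\tau}\lambda\,d\pi\le C\tau^3,\qquad\int_{r\le\tau}W\,d\pi\le C\tau^2. \tag{26}$$

Since $a\ge-1$, $b\ge0$ and $c=1$,

$$\lambda\,d\pi\le(1-\rho)^{\alpha_1-1}\frac{d\lambda}\lambda\frac{d\rho}\rho\frac{d\eta}\eta.$$

For fixed $(\lambda,\rho)$, the condition $|z_2|\le\tau$ confines $\log\eta$ to an interval of length $2\tau$. Furthermore,

$$z_1-Nz_2=\alpha_0|\log\lambda|+(\alpha_0+\alpha_1)|\log\rho|-\alpha_1|\log(1-\rho)|.$$

Thus $r\le\tau$ implies $|\log\lambda|+|\log\rho|\le C\{\tau+|\log(1-\rho)|\}$.

On $\{\rho\le1/2\}$, the point $(\log\lambda,\log\rho)$ therefore lies in $[-C\tau,0]^2$. This square has area $O(\tau^2)$, and the integral of $\lambda^{2\gamma}+\rho^{2\gamma}$ over it is $O(\tau)$. On $\{\rho>1/2\}$, both integrals over $(\lambda,\rho)$ are at most

$$C\int_{1/2}^1\{\tau+|\log(1-\rho)|\}(1-\rho)^{\alpha_1/2-1}d\rho\le C\tau.$$

This proves (26). Integrating the second bound by parts in $\tau$ gives

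$$\int e^{-\epsilon r}r^{-1}W\,d\pi\le C\int_1^\infty(1+\epsilon\tau)e^{-\epsilon\tau}d\tau\le C/\epsilon. \tag{27}$$

*Step 5: conclusion.* Let $M(\epsilon)=\int e^{-\epsilon r}B\,d\pi$. By (23) and (26), $M$ is finite and differentiable for $\epsilon>0$, with $-M'(\epsilon)=\int rHB\,d\pi$. The same bounds show that $\int HE_\zeta(|h|\,|v|)\,d\pi<\infty$, which justifies Fubini's theorem below.

Let $m(y,s)$ be the marginal density of $(Y,S)$ under $\pi$. Apply (21), then (24), then the Cauchy–Schwarz inequality twice, and finally (27):

$$\begin{aligned}M(\epsilon)&\le2\int h^\top E^\pi(Hv)\,m\,dy\,ds\le C\epsilon\int HW^{1/2}E_\zeta(\eta^{1/2}|h|Z')\,d\pi\\&\le C\epsilon\int H(BW)^{1/2}d\pi\le C\epsilon\Big(\int rHB\,d\pi\Big)^{1/2}\Big(\int r^{-1}HW\,d\pi\Big)^{1/2}\\&\le C\{-\epsilon M'(\epsilon)\}^{1/2}.\end{aligned}$$

If $h$ is not zero almost everywhere, then $B>0$ and $M>0$. The last display then gives $(1/M)'\ge1/(C\epsilon)$ on $(0,\epsilon_0]$. Integrating, $1/M(\epsilon_0)\ge C^{-1}\log(\epsilon_0/\epsilon)$ for every $\epsilon<\epsilon_0$, which is impossible. Hence $h=0$ almost everywhere, and $\hat\mu^{HB3}$ is admissible. $\square$

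### 4.5. Proof of Theorem 5

Let $p_1\ge3$. For $\hat\mu^*$ we have

$$\alpha_0=n/2+1,\quad\alpha_1=p_1/2-1,\quad\alpha_2=p/2,\qquad\kappa_1=-(p_1-2),\quad\kappa_2=-p.$$

Theorems 2, 3 and 4 give minimaxity, part (b) and admissibility. Under $\mathcal H_0$, the law of $F$ is free of the parameters, and (18) gives $\Psi(\bar w)<\kappa_1\bar w<0$. So the risk of $\hat\mu^{HB1}$ on $\mathcal H_0$ is a constant below $R_0$. With (b), this completes (a).

For (c) we use a theorem of Kubokawa [10]. Let $Z\sim\mathcal N_d(\vartheta,\sigma^2I)$, $d\ge3$, be independent of $S\sim\sigma^2\chi_n^2$, and let the loss be $|\hat\vartheta-\vartheta|^2/\sigma^2$. Define $\bar w$ by (9) with $F=|Z|^2/S$, $\alpha_0=n/2+1$ and $\alpha_1=d/2-1$. Then the risk of $(1-\bar w)Z$ is nowhere larger than that of the James–Stein estimator [8], $[1-(d-2)/\{(n+2)F\}]Z$.

If $Q_i=V_i^{-1}$, then $D=I$ and the loss is $\eta|\hat\theta-\theta|^2$. Both $\hat\mu^{HB1}$ and $\hat\mu^{LJS}$ leave $(I-P)Y$ unchanged. Applying Kubokawa's theorem to $PY$ and using (b) gives (c).

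Now let $p_1\le2$. We use the information-inequality method of Hodges and Lehmann [6]. Suppose that some $g$ has $R\le R_0$ everywhere and $R\le R_0-2\epsilon$ on $\mathcal H_0$, with $\epsilon>0$. Fix $\eta=1$ and put $\beta(\theta)=E_\theta(g)$. Since $E_\theta|g|^2\le4R_0$, differentiating the normal density and applying the Cauchy–Schwarz inequality shows that $\beta$ and its first two derivatives are bounded. By (13),

$$|\beta|^2-2\operatorname{div}\beta\le R-R_0.$$

The left side is nonpositive and Lipschitz, so it is at most $-\epsilon$ on some set $\{|P\theta|\le r_0\}$ with $r_0>0$. For every compactly supported Lipschitz function $\chi$, integration by parts gives

$$\epsilon\int_{|P\theta|\le r_0}\chi^2\le\int\big(-4\chi\,\beta^\top\nabla\chi-\chi^2|\beta|^2\big)\le4\int|\nabla\chi|^2.$$

Take $\chi(\theta)=\chi_1(P\theta)\chi_2((I-P)\theta)$, where $\chi_1=1$ on the ball of radius $r_0$. Dilate $\chi_2$ so that $\int\chi_2^2=1$ and $\int|\nabla\chi_2|^2\to0$. In the limit, $\int_{\mathbb R^{p_1}}|\nabla\chi_1|^2$ is bounded below by a positive constant that does not depend on $\chi_1$. For $p_1\le2$ this is false: with

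$$\chi_1(x)=\big\{1-\log^+(|x|/r_0)/\log\tau\big\}_+,$$

the integral tends to zero as $\tau\to\infty$. $\square$
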